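# Statistical Chromatography for High Dimensional Semiparametric Regression with Hidden Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study data pooled from $R$ semiparametric generalized linear models when the source of each observation is not recorded. Every source has its own coefficient vector, unknown base measure and unknown covariate distribution. The model covers mixtures of experts with arbitrary gating, as well as selection bias that is not decomposable. We obtain three results. (i) With continuous covariates, the coefficients are identified once the response takes sufficiently many values, of order $R^2$. No instrument, proxy or repeated measurement is needed. For a common coefficient vector we give the exact condition on the response support. (ii) U-statistics can eliminate all the nuisance functions exactly, and the least order at which they can do so lies between $R^2/4$ and $\lceil eR^2\rceil$. (iii) Separated $s$-sparse coefficient vectors can be estimated at the rate $\sqrt{s\log(ed/s)/n}$, which is minimax even when the labels and base measures are known. For generic coefficients we also construct root-$n$ confidence intervals, without assuming that an inverse information matrix is sparse.

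## 1 Introduction

Large datasets are seldom random samples from one population. They are assembled from several sources and filtered by rules that the analyst does not know. Ning, Zhao and Liu (2017) addressed both features with the semiparametric generalized linear model
$$p(y\mid x)=\exp\{y\beta^Tx-b(\beta^Tx,f)\}f(y),\tag{1.1}$$
where the base measure $f$ is unknown. They removed $f$ by conditioning on the order statistics of pairs of responses, a device they called statistical chromatography, and obtained confidence intervals in high dimensions. Their argument requires that the source of each observation be known and that the selection probability factor as $h(x)g(y)$. Two examples show what this leaves out.

**Example 1: Selection Bias That Is Not Decomposable.** Suppose that a subject enters a hospital database either because of the outcome, with probability $g(y)$, or independently because of the covariates, with probability $h(x)$. This is the setting of Berkson (1946). The selection probability $1-\{1-g(y)\}\{1-h(x)\}$ does not factor, and the selected data no longer follow (1.1).

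**Example 2: Aggregated Data without Task Labels.** Suppose that $R$ tasks follow (1.1) with parameters $(\beta_r,f_r)$ and different covariate distributions, but that only the pooled sample is available. The tasks might be unrecorded study sites or undiagnosed disease subtypes. The chance that an observation belongs to task $r$ is then an arbitrary function of $x$.

Both examples involve several unknown functions of $y$ and several unknown functions of the high dimensional vector $x$. These functions do not cancel from the conditional likelihood, and it is not clear that the data determine the coefficients at all. This paper makes three contributions.

The first is an identification theorem. It follows from the fact that the kernels $e^{y\beta^Tx}$ are linearly independent over kernels of finite rank, outside a finite set of responses (Lemma 5.1).

The second is a chromatography procedure for hidden sources. Given the order statistics of $k$ responses, the law of their ranks is a vector of length $k!$ that lies in a known subspace of dimension at most $R^{2k}$. Vectors orthogonal to this subspace give estimating functions free of all nuisance parameters. Ning, Zhao and Liu left chromatography of higher order for future work. Here it is indispensable, since pairs fail already for two sources and the required order grows as $R^2$.

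The third is a theory of estimation and inference in high dimensions. A stability inequality that is uniform in the dimension gives the minimax rate, and the new estimating functions give asymptotically normal estimators of single coefficients. These results are statistical rather than computational. The initial estimator requires a combinatorial search, and the constants come from compactness arguments.

**Comparison with Related Works:** Conditioning on order statistics goes back to Kalbfleisch (1978). It was applied to biased and incomplete samples by Liang and Qin (2000), Chan (2013) and Guo, Zhao and Nabi (2023). Sei and Yano (2024) and Duan, Lyu and Powell (2026) study the resulting law on permutations. None of these works has hidden sources. Existing nonparametric corrections for general selection or for a discrete confounder use graphical restrictions or auxiliary variables (Bareinboim and Pearl, 2012; Miao, Geng and Tchetgen Tchetgen, 2018).

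Mixtures of regressions with a *known* response family are treated by Jiang and Tanner (1999), Huang and Yao (2012), Wang, Yao and Huang (2014) and Do, Do and Nguyen (2022). Städler, Bühlmann and van de Geer (2010) and Zhang, Ma, Cai and Li (2020) consider high dimensions with Gaussian errors and constant weights. Hunter and Young (2012), Kitamura and Laage (2018) and Oh, Lachos and Seo (2026) allow unknown laws for *additive* errors. Kitamura and Laage are closest to our aim, as they also allow weights that depend on the covariates. Their shift structure is different from (1.1) and is not preserved by selection on the outcome. Mixtures with fully nonparametric product components generally need three conditionally independent measurements (Hall and Zhou, 2003; Allman, Matias and Rhodes, 2009). To our knowledge, even identification was not known for mixtures of (1.1) with unrestricted weights and base measures.

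We borrow several ideas. Removing a nuisance parameter through an orthogonal complement is the functional differencing of Bonhomme (2012). Lemma 5.1 has relatives for analytic kernels in complex geometry (Umehara, 1988), and its proof uses the tropical principle that the leading exponent in a vanishing sum occurs twice. The initial estimator is a minimum distance estimator (Donoho and Liu, 1988), and inverse bounds proved by contradiction are familiar for parametric mixtures (Chen, 1995). The debiasing step follows Zhang and Zhang (2014) and Neykov, Ning, Liu and Liu (2018). For linear models, Javanmard and Montanari (2014) dispensed with sparsity of the inverse information.

Section 2 defines the model and Section 3 describes the procedures. Section 4 states the main results. Section 5 proves identification and the rate of convergence, and Section 6 returns to selection bias. The remaining proofs are in the appendix.

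**Notation:** We write $[k]=\{1,\dots,k\}$ and $S_k$ for the permutations of $[k]$, and set $(\mathbf y\circ\pi)_i=y_{\pi(i)}$. All measures are Borel and finite on compact sets, and $H(a)=\int a\,dH$. Absolute continuity refers to Lebesgue measure. A matrix $B=(\beta_1,\dots,\beta_R)\in\mathbb R^{d\times R}$ is also treated as a vector in $\mathbb R^{Rd}$, with norms $\|B\|_q$. The minimum of $\|B-B'\|_2$ over orderings of the columns is $\operatorname{dist}(B,B')$.

## 2 The Semiparametric Generalized Linear Model with Hidden Sources

**Definition 2.1 (Hidden source model).** For $B=(\beta_1,\dots,\beta_R)$, let $\mathcal M(B)$ be the set of probability laws on $\mathbb R^d\times\mathbb R$ of the form
$$P=\sum_{r=1}^RP_r,\qquad P_r(dx,dy)=e^{y\beta_r^Tx}H_r(dx)F_r(dy),\tag{2.1}$$
where $H_r$ and $F_r$ are arbitrary nonnegative measures. An empty source has $H_r=F_r=0$.

Equivalently, there is a hidden label $U\in[R]$ whose joint law with $X$ is unrestricted. Given $X$ and $U=r$, the response follows (1.1) with coefficient $\beta_r$ and base measure $F_r$. The normalizing function is absorbed into $H_r$ and the intercept into $F_r$.

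### 2.1 Revisit of Example 1: Selection Bias

**Definition 2.2 (Selection of rank $R$).** A selection indicator $\delta$ has rank at most $R$ if $\mathbb P(\delta=1\mid x,y)=\sum_{r=1}^Rh_r(x)g_r(y)$ for some nonnegative functions $h_r,g_r$.

Rank one is decomposable selection. Berkson's mechanism equals $g(y)+h(x)\{1-g(y)\}$ and has rank at most two. A decision tree with $R$ leaves, each of whose splits uses either $x$ or $y$, has rank at most $R$. If the population follows (1.1), the selected data have a law in $\mathcal M(\beta,\dots,\beta)$. The same model describes an unmeasured confounder with $R$ levels that changes the base measure and the covariate distribution.

### 2.2 Revisit of Example 2: Aggregated Data

Example 2 is (2.1) with distinct columns of $B$. Each task may also be subject to its own decomposable selection, since this changes only $H_r$ and $F_r$. Gaussian, Poisson and truncated tasks may be mixed without knowing which kinds are present.

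## 3 Semiparametric Inference

### 3.1 Higher Order Statistical Chromatography

Fix covariates $\mathbf x=(x_1,\dots,x_k)$ and response values $\mathbf y=(y_1,\dots,y_k)$, and put $E_{rij}=\exp(y_j\beta_r^Tx_i)$. For labellings $\sigma,\tau:[k]\to[R]$ and $\pi\in S_k$, define
$$G_{\sigma\tau}(\pi)=1\{\tau\circ\pi=\sigma\}\prod_{i=1}^kE_{\sigma(i),i,\pi(i)}.$$
Let $h_r$ and $f_r$ be densities of $H_r$ and $F_r$ with respect to common dominating measures. The conditional probability that $x_i$ is matched with $y_{\pi(i)}$ for every $i$ is proportional to
$$\sum_{\sigma,\tau}\Big\{\prod_ih_{\sigma(i)}(x_i)\prod_jf_{\tau(j)}(y_j)\Big\}G_{\sigma\tau}(\pi).$$
The nuisance functions enter only through coefficients that do not depend on $\pi$. We therefore look for a vector $c=(c_\pi)$ such that
$$\sum_{\pi\in S_k}c_\pi G_{\sigma\tau}(\pi)=0\quad\text{for all }\sigma,\tau.\tag{3.1}$$
Given a solution $c(\mathbf x,\mathbf y)$ and a weight $\phi(\mathbf x,\mathbf y)$, set
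$$\psi_\phi(\mathbf x,\mathbf y)=\sum_{\pi\in S_k}(\phi c_\pi)(\mathbf x,\mathbf y\circ\pi^{-1}).\tag{3.2}$$
Write $H_\sigma=\otimes_iH_{\sigma(i)}$ and $F_\tau=\otimes_jF_{\tau(j)}$. Expanding $P^{\otimes k}$ and permuting the responses in the term indexed by $\pi$ gives
$$\int\psi_\phi\,dP^{\otimes k}=\sum_{\sigma,\tau}\int\phi\sum_\pi c_\pi G_{\sigma\tau}(\pi)\,dH_\sigma\,dF_\tau=0,\tag{3.3}$$
whenever the terms of (3.2) are integrable. This holds for every choice of the nuisance measures, and it does not require $P$ to have mass one.

Now regard the $E_{rij}$ as indeterminates. A *separator* of order $k$ is a nonzero vector of real polynomials satisfying (3.1). There are $k!$ unknowns and at most $R^{2k}$ equations. Since $k!>(k/e)^k$, linear algebra over the rational functions gives a separator of order $\lceil eR^2\rceil$. There is none of order one. For $R=1$, the separator $(E_{112}E_{121},-E_{111}E_{122})$ yields weighted versions of the usual pairwise score.

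We may take a separator to be homogeneous. Record the following degrees of each monomial of $c_\pi$:

- for each $(r,i)$, its degree in $\{E_{rij}\}_j$;
- for each $(r,j)$, its degree in $\{E_{rij}\}_i$;
- for each $(i,j)$, its degree in $\{E_{rij}\}_r$, plus one if $\pi(i)=j$.

For fixed $(\sigma,\tau)$, these numbers can be read off from any nonzero product of the monomial with $G_{\sigma\tau}(\pi)$. Terms with different records cannot cancel in (3.1), so we may keep the terms of one record only. The monomials $E^\mu=\prod E_{rij}^{\mu_{rij}}$ occurring in the products $c_\pi G_{\sigma\tau}(\pi)$ then have two properties:

**(H1)** each occurs for only one pair $(\sigma,\tau)$;

**(H2)** for each $(i,j)$, the sum $\sum_r\mu_{rij}$ is the same for all of them.

For the procedure below we fix a homogeneous separator of the *least possible order* $k$. It depends only on $R$. Let $\kappa$ be one more than its degree.

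### 3.2 Confidence Interval and Hypothesis Test

Let $\Theta=\{B:\|\beta_r\|_0\le s,\ \|\beta_r\|_2\le M\text{ for all }r\}$, where $1\le s\le d$. Let $D(P,Q)$ be the supremum of $|P(\mathcal C)-Q(\mathcal C)|$ over the sets
$$\mathcal C=\{(x,y):y\le a_0,\ u_l^Tx\le a_l\text{ for }l\in[2R]\},$$
where the vectors $u_l$ together involve at most $2Rs$ coordinates. With $\mathbb P_n$ the empirical law, the initial estimator $\widehat B$ is any measurable choice for which some $\widehat Q\in\mathcal M(\widehat B)$ satisfies
$$\widehat B\in\Theta,\qquad D(\mathbb P_n,\widehat Q)\le\inf_{B\in\Theta}\ \inf_{Q\in\mathcal M(B)}D(\mathbb P_n,Q)+1/n.\tag{3.4}$$

For inference, choose smooth compactly supported functions $\phi_1,\phi_2,\dots$ on $\mathbb R^{Rk}\times\mathbb R^k$ that separate signed measures. In (3.2), use the weight $\phi_a(B^Tx_1,\dots,B^Tx_k,\mathbf y)$. The result is a smooth compactly supported function $\psi_a(B^T\mathbf x,\mathbf y)$. Rescale $\phi_a$ so that $\psi_a$ and its derivatives up to order two are bounded by $2^{-a}$. For a block $\mathbf Z=(\mathbf X,\mathbf Y)$ of $k$ observations, define
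$$g(\mathbf Z;B)=\big(\psi_a(B^T\mathbf X,\mathbf Y)\,X_l\big)_{a\in[A],\,l\in[k]}\in\mathbb R^{Akd},\qquad A=\lceil\log n\rceil .$$

The target is one coefficient $\alpha^*=\mathbf e^TB^*$, where $\mathbf e$ is a coordinate vector of $\mathbb R^{Rd}$. The true sources are numbered so that $\|\widehat B-B^*\|_2=\operatorname{dist}(\widehat B,B^*)$. Split the sample into three parts, each with $N=\lfloor n/(3k)\rfloor$ blocks. Compute $\widehat B$ from the first part. Let $\widehat J$ be the average of $\nabla_Bg(\mathbf Z;\widehat B)$ over the second part, and solve the convex program
$$\widehat w\in\arg\min\big\{\|w\|_2+\lambda\|w\|_1:\ \|\widehat J^Tw-\mathbf e\|_\infty\le2\lambda\big\},\qquad\lambda=n^{-1/3}\sqrt{\log(d\vee n)}.\tag{3.5}$$
Summing over the blocks of the third part, set
$$\widetilde\alpha=\mathbf e^T\widehat B-\frac1N\sum_b\widehat w^Tg(\mathbf Z_b;\widehat B),\qquad\widehat\omega^2=\frac1N\sum_b\{\widehat w^Tg(\mathbf Z_b;\widehat B)\}^2.$$
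The confidence interval of level $1-\gamma$ is $\widetilde\alpha\pm z_{1-\gamma/2}\,\widehat\omega/\sqrt N$. The test of $H_0:\alpha^*=\alpha_0$ rejects when $\alpha_0$ lies outside it.

## 4 Main Results

We begin with identification. For a representation (2.1), let $P^\beta=\sum_{r:\beta_r=\beta}P_r$ be the part of the data that has coefficient $\beta$.

**Theorem 4.1.** Consider laws under which $X$ is absolutely continuous.

(a) Suppose that one such law has two representations (2.1), with $R$ and $R'$ sources. There is a set $\mathcal Z$ of at most $\binom{R+R'}2$ response values such that $P^\beta=P'^\beta$ on $\mathbb R^d\times\mathcal Z^c$ for every $\beta$. In particular, if $Y$ takes more than $\binom{R+R'}2$ values under $P^\beta$, then $\beta$ is a column of $B'$.

(b) Let $\beta\ne\beta'$ and let $\mathcal Y\subset\mathbb R$ be nonempty. The $R$-source models $\mathcal M(\beta,\dots,\beta)$ and $\mathcal M(\beta',\dots,\beta')$ share such a law with response support $\mathcal Y$ if and only if $\mathcal Y\subset\mathcal A+\mathcal A'$ for two sets of at most $R$ points each.

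*Proof.* See Section 5. □

Suppose that the $\beta_r$ are distinct and that each $F_r$ has infinite support. By (a), $R$ is the least number of sources that represents $P$, and $B$ is unique up to order. If $Y$ has no atoms, the measures $P_r$ are unique as well.

By (b), a response with support $\{0,\dots,K-1\}$ guarantees identification under selection of rank $R$ exactly when $K>R^2$. Five categories therefore suffice for Berkson's mechanism, and the quadratic order in (a) cannot be improved. Some condition on $X$ is needed, since every law with a binary $X$ belongs to $\mathcal M(0,0)$. Finiteness of $R$ is needed too, since $e^{xy}=\sum_jx^jy^j/j!$ on $[0,1]^2$.

Next, let $k(B)$ be the least order of a bounded symmetric kernel that has mean zero under every $P\in\mathcal M(B)$ and does not vanish Lebesgue almost everywhere.

**Theorem 4.2.** If the columns of $B$ are distinct, then
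$$\lfloor(R+2)^2/4\rfloor\le k(B)\le\lceil eR^2\rceil .$$

*Proof.* See Appendix A.1. □

For estimation, let $P\in\mathcal M(B^*)$. We impose the following conditions.

**Assumption 4.1.** We have $B^*\in\Theta$, $\mathbb P(U=r)\ge1/M$ for all $r$, and $\|\beta_r^*-\beta_{r'}^*\|_2\ge1/M$ for $r\ne r'$.

**Assumption 4.2.** For every unit vector $v$, $\mathbb E(v^TX)^2\le M$. For every matrix $V$ with at most $2R$ orthonormal columns, $V^TX$ has a density bounded by $M$.

Assumption 4.2 holds for centered Gaussian designs whose covariance eigenvalues are bounded above and below. With a larger $M$, it survives any selection that retains a fixed fraction of the population. It concerns only the pooled law of $X$, so $\mathbb P(U=r\mid X=x)$ need not be smooth or sparse.

**Assumption 4.3.** The laws of $Y$ given $U=r$ belong to a fixed weakly compact set $\mathcal Q$ of laws with infinite support.

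This covers Gaussian and Poisson regression with the designs above. It does not require $Y$ to have any moments. Throughout, constants depend only on $R$, $M$ and $\mathcal Q$.

**Theorem 4.3.** Let $P$ satisfy Assumptions 4.1–4.3, and let the data be i.i.d. from a law within total variation distance $\varepsilon$ of $P$. For every $t>0$, with probability at least $1-e^{-t}$,
$$\operatorname{dist}(\widehat B,B^*)\le C\Big(\sqrt{\frac{s\log(ed/s)+t}{n}}+\varepsilon\Big).$$

*Proof.* See Section 5. □

**Remark 4.1.** For $\varepsilon=0$ the rate is optimal. When $M$ and $\mathcal Q$ are large enough, the model contains Gaussian linear regressions with $X\sim N(0,I_d)$, uniform labels, $\|\beta_1\|_2\le1$, and the other coefficient vectors fixed. Revealing the labels leaves a sparse linear regression, whose minimax rate is $\sqrt{s\log(d/s)/n}$ (Raskutti, Wainwright and Yu, 2011).

**Assumption 4.4.** We have $\mathbb EY^4\le M$, and $\mathbb E\exp\{(v^TX)^2/M\}\le2$ for unit vectors $v$. Moreover, $\|\sum_rm_r\beta_r^*\|_2\ge1/M$ for every nonzero integer vector $m$ with $\sum_rm_r=0$ and $\|m\|_\infty\le\kappa$.

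The last condition keeps $B^*$ away from finitely many proper subspaces. It holds if the $\beta_r^*$ are uniformly affinely independent. For $R\le2$ it follows from Assumption 4.1.

**Theorem 4.4.** Along any sequence of models satisfying Assumptions 4.1–4.4 with $s\log(d\vee n)=o(n^{1/3})$,
$$\sqrt N(\widetilde\alpha-\alpha^*)/\widehat\omega\rightsquigarrow N(0,1),$$
and $C^{-1}\le\widehat\omega\le C$ with probability tending to one.

*Proof.* See Appendix A.2. □

The intervals thus have length of order $n^{-1/2}$, and their asymptotic coverage is uniform over the class. Nonsingularity of the estimating equations is proved in Lemma A.1 rather than assumed. We do not claim that $\widetilde\alpha$ is efficient or that the exponent $1/3$ is best possible.

## 5 Proofs of Theorems 4.1 and 4.3

Both proofs rest on the following lemma.

**Lemma 5.1.** Let $\Gamma_1,\dots,\Gamma_L$ be distinct real $p\times q$ matrices, and let $I_1,\dots,I_L$ partition $[m]$. Put $K_\ell=\sum_{r\in I_\ell}H_r\otimes F_r$, where the $H_r$ are absolutely continuous signed measures on $\mathbb R^p$ and the $F_r$ are signed measures on $\mathbb R^q$. Suppose that
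$$\sum_\ell e^{x^T\Gamma_\ell y}K_\ell=0.$$
Then there are sets $\mathcal A_\ell\subset\mathbb R^p$ with $|\mathcal A_\ell|\le|I_\ell|$ such that every $K_\ell$ vanishes on $\mathbb R^p\times\mathcal Z^c$, where
$$\mathcal Z=\bigcup_{\ell<\ell'}\{y:(\Gamma_\ell-\Gamma_{\ell'})y\in\mathcal A_{\ell'}-\mathcal A_\ell\}.$$
Thus $\mathcal Z$ is a union of at most $\sum_{\ell<\ell'}|I_\ell||I_{\ell'}|$ proper affine subspaces, which are points when $q=1$.

*Proof.* Let $\mathcal E$ be the ring of finite real linear combinations of the functions $e^{a^Tx}$, $a\in\mathbb R^p$. A nonzero element has a leading exponent, the lexicographically largest $a$ that occurs in it. Leading exponents add under multiplication, so $\mathcal E$ is an integral domain. By analyticity, a nonzero element is nonzero almost everywhere.

Let $h_r$ be the Lebesgue density of $H_r$, and let $f_r$ be the density of $F_r$ with respect to $\nu=\sum_r|F_r|$. Define $u_y\in\mathcal E^m$ by $u_{y,r}(x)=f_r(y)e^{x^T\Gamma_\ell y}$ for $r\in I_\ell$. By Fubini's theorem, there is a set $\mathcal Y_0$ of full $\nu$-measure such that each $y\in\mathcal Y_0$ satisfies $u_y(x)^Th(x)=0$ for almost every $x$.

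Over the fraction field of $\mathcal E$, choose a basis $u_{y_1},\dots,u_{y_t}$ for the span of $\{u_y:y\in\mathcal Y_0\}$. Choose also a basis $z^1,\dots,z^{m-t}\in\mathcal E^m$ for the solutions of $u_y^Tz=0$, $y\in\mathcal Y_0$. Each family has a nonzero maximal minor, so each remains independent when evaluated at almost every $x$. Hence
$$h(x)\in\operatorname{span}\{z^1(x),\dots,z^{m-t}(x)\}\quad\text{for almost every }x.\tag{5.1}$$

Put $z=\sum_je^{b_j^Tx}z^j$, with the $b_j$ so far apart that different summands share no exponent. Let $\mathcal A_\ell$ be the set of leading exponents of nonzero elements in the real span of $\{z_r:r\in I_\ell\}$. Elements with distinct leading exponents are independent, so $|\mathcal A_\ell|\le|I_\ell|$. For $y\in\mathcal Y_0$, the identity $u_y^Tz=0$ reads
$$\sum_\ell e^{x^T\Gamma_\ell y}\zeta_{\ell,y}(x)=0,\qquad\zeta_{\ell,y}=\sum_{r\in I_\ell}f_r(y)z_r.$$
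If some $\zeta_{\ell,y}$ is nonzero, the largest leading exponent among the nonzero terms must occur twice. Then $\Gamma_\ell y+a=\Gamma_{\ell'}y+a'$ for some $\ell\ne\ell'$, $a\in\mathcal A_\ell$ and $a'\in\mathcal A_{\ell'}$, which means that $y\in\mathcal Z$.

For $y\in\mathcal Y_0\setminus\mathcal Z$, all the $\zeta_{\ell,y}$ therefore vanish. By the choice of the $b_j$, we get $\sum_{r\in I_\ell}f_r(y)z_r^j=0$ for every $j$ and $\ell$. Now (5.1) gives $\sum_{r\in I_\ell}f_r(y)h_r(x)=0$ for almost every $x$. □

*Proof of Theorem 4.1.* Every $H_r$ is absolutely continuous because $X$ is. For (a), subtract the two representations, group the terms by coefficient vector, and apply Lemma 5.1 with $q=1$.

For (b), apply the lemma to a shared law with $L=2$. It shows that $(\beta-\beta')Y\in\mathcal A_2-\mathcal A_1$ almost surely. Taking inner products with $(\beta-\beta')/\|\beta-\beta'\|_2^2$ places $\mathcal Y$ in a sum of two sets of at most $R$ points.

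Conversely, write each $y\in\mathcal Y$ as $a(y)+a'(y)$ with $a(y)\in\mathcal A$ and $a'(y)\in\mathcal A'$. On $[0,1]^d\times\mathcal Y$, take the density proportional to
$$e^{a(y)\beta^Tx+a'(y)\beta'^Tx}=e^{y\beta^Tx}e^{a'(y)(\beta'-\beta)^Tx}=e^{y\beta'^Tx}e^{a(y)(\beta-\beta')^Tx}.$$
Using $a'(Y)$ as the label represents this law with coefficient $\beta$. Using $a(Y)$ represents it with coefficient $\beta'$. □

Theorem 4.3 follows from a deterministic stability inequality. Note that it places no regularity condition on $Q$.

**Lemma 5.2.** If $P\in\mathcal M(B)$ satisfies Assumptions 4.1–4.3, $B'\in\Theta$ and $Q\in\mathcal M(B')$, then
$$\operatorname{dist}(B,B')\le C\,D(P,Q).$$

*Proof.* Suppose not. Then there are such pairs, in dimensions that may vary with the index $n$, for which $\operatorname{dist}(B_n,B_n')>nD_n$, where $D_n=D(P_n,Q_n)$. The coefficients are bounded, so $D_n\to0$. We pass to subsequences without comment.

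**Step 1: Pass to a limit in a fixed dimension.** Replace $X$ by its orthonormal coordinates in the span of the columns of $B_n$ and $B_n'$. This preserves the form (2.1), with each $H_r$ replaced by its image. We may assume that the span has a fixed dimension $m\le2R$. Its basis involves at most $2Rs$ coordinates, so the distribution functions of the projected laws differ by at most $D_n$. Integration by parts gives
$$\Big|\int\psi\,d(P_n-Q_n)\Big|\le C\|\psi\|_{C^{m+1}}D_n\tag{5.2}$$
for smooth $\psi$ supported in a fixed compact set.

By Assumptions 4.2 and 4.3, the sequence $P_n$ is tight. Hence $P_n$ and $Q_n$ converge weakly to a common law $P$, under which $X$ has a bounded density. We may also assume that $P_{r,n}\to P_r$ and $Q_{r,n}\to Q_r$ weakly, and that $\beta_{r,n}\to\beta_r$ and $\beta'_{r,n}\to\beta_r'$.

A nonnegative measure $\xi$ is a product exactly when
$$\xi(a\otimes b)\,\xi(a'\otimes b')=\xi(a\otimes b')\,\xi(a'\otimes b)$$
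for all compactly supported continuous functions. This identity passes from $e^{-y\beta_{r,n}^Tx}P_{r,n}$ to its limit, and likewise for $Q_{r,n}$. So both limits have the form (2.1).

The $\beta_r$ are distinct, and each $F_r$ has infinite support. By Theorem 4.1(a), after relabelling we have $\beta_r'=\beta_r$, and $Q_r=P_r$ outside a finite set $\mathcal Z$ of responses.

**Step 2: Choose a window on which the sources can be separated.** There are at most $\binom R2$ values of $y$ at which the measures $e^{y\beta_r^Tx}H_r(dx)$, $r\in[R]$, are linearly dependent. To see this, take any finite set of such values and apply Lemma 5.1, with the coefficients of the dependences as atomic measures in $y$. Add these values to $\mathcal Z$. Choose a bounded open set $W\subset\mathbb R$ whose closure avoids $\mathcal Z$ and which contains at least $9\binom R2+2$ support points of each $F_r$.

Let $O$ be the open set of $x$ at which the measures $e^{y\beta_r^Tx}F_r(dy)$, restricted to $W$, are independent. Its complement is Lebesgue null. Indeed, on $O^c$ choose a measurable unit vector $h(x)$ giving a dependence, and set $h=0$ on $O$. By Lemma 5.1, $h_r(x)\,dx\otimes F_r|_W$ vanishes outside at most $\binom R2$ responses. This forces $h=0$ almost everywhere.

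By compactness of $\overline W$, there are finitely many $\chi_l\in C_c^\infty(O)$ for which
$$T(y)=\Big(\int\chi_l(x)e^{y\beta_r^Tx}\,dH_r\Big)_{l,r}$$
has full column rank on $\overline W$. Choose a bounded open set $\Omega$ that contains their supports and has $\overline\Omega\subset O$. In the same way, there are finitely many $\varphi_l\in C_c^\infty(W)$ for which
$$S(x)=\Big(\int\varphi_l(y)e^{y\beta_r^Tx}\,dF_r\Big)_{l,r}$$
has full column rank on $\overline\Omega$.

Denote the factors of $P_{r,n}$ by $H_{r,n},F_{r,n}$ and those of $Q_{r,n}$ by $H'_{r,n},F'_{r,n}$. Each $H_r$ charges $\Omega$, so we can fix a nonnegative $\chi_0\in C_c^\infty(\Omega)$ and rescale the factors to have
$$H_{r,n}(\chi_0)=H'_{r,n}(\chi_0)=H_r(\chi_0)=1.$$
Testing the product measures against $\chi_0\otimes b$, and then against $a\otimes b$, shows that $F_{r,n},F'_{r,n}\to F_r$ vaguely outside $\mathcal Z$ and that $H_{r,n},H'_{r,n}\to H_r$ vaguely.

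Define $S_n$ from $(\beta_{r,n},F_{r,n})$ and $T_n$ from $(\beta_{r,n},H'_{r,n})$ by the formulas above. They converge to $S$ and $T$ locally uniformly with all derivatives. For large $n$, their Moore–Penrose left inverses $S_n^+$ and $T_n^+$ thus have uniformly bounded derivatives of each order near $\overline\Omega$ and $\overline W$.

**Step 3: Show that the normalized differences converge in norm.** Let
$$\|\xi\|_\Omega=\sup\{|\xi(a)|:a\in C_c^\infty(\Omega),\ \|a\|_{C^{m+1}}\le1\},$$
and define $\|\cdot\|_W$ likewise. Put
$$\rho_n=\sum_r\big(\|\beta_{r,n}-\beta'_{r,n}\|_2+\|H_{r,n}-H'_{r,n}\|_\Omega+\|F_{r,n}-F'_{r,n}\|_W\big),$$
so that $D_n/\rho_n\to0$. Denote the three differences, divided by $\rho_n$, by $v_{r,n}$, $\dot H_{r,n}$ and $\dot F_{r,n}$. We may assume that $v_{r,n}\to v_r$. We have the exact decomposition
$$\frac{P_n-Q_n}{\rho_n}=\sum_re^{y\beta_{r,n}^Tx}\Big\{\dot H_{r,n}\otimes F_{r,n}+H'_{r,n}\otimes\dot F_{r,n}+\frac{1-e^{-\rho_nyv_{r,n}^Tx}}{\rho_n}H'_{r,n}\otimes F'_{r,n}\Big\}.\tag{5.3}$$
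Since $\rho_nv_{r,n}\to0$, the last fraction tends to $yv_r^Tx$ locally uniformly with all derivatives.

Integrate (5.3) against $a(x)\sum_lS_n^+(x)_{rl}\varphi_l(y)$, where $a\in C_c^\infty(\Omega)$ and $\|a\|_{C^{m+1}}\le1$. The left side is $o(1)$ by (5.2). The first terms in the braces add up to exactly $\dot H_{r,n}(a)$. Integrating out $y$ in the other terms gives
$$\dot H_{r,n}(a)=\sum_{r'}\int a\,\theta_{rr',n}\,dH'_{r',n}+o(1),$$
uniformly in $a$. The functions $\theta_{rr',n}$ do not depend on $a$. They are bounded in $C^1$ near $\overline\Omega$, because $\|\dot F_{r',n}\|_W\le1$.

By the Arzelà–Ascoli theorem, $\theta_{rr',n}\to\theta_{rr'}$ uniformly on $\overline\Omega$. Vague convergence is uniform over bounded equicontinuous families with a common compact support. It follows that $\dot H_{r,n}$ converges in $\|\cdot\|_\Omega$ to the absolutely continuous measure $\dot H_r=\sum_{r'}\theta_{rr'}H_{r'}$.

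The same argument, with the test function $b(y)\sum_lT_n^+(y)_{rl}\chi_l(x)$, shows that $\dot F_{r,n}$ converges in $\|\cdot\|_W$ to a finite signed measure $\dot F_r$. Consequently,
$$\sum_r\big(\|v_r\|_2+\|\dot H_r\|_\Omega+\|\dot F_r\|_W\big)=1,\qquad\dot H_r(\chi_0)=0.\tag{5.4}$$

**Step 4: Show that the limit is zero.** Passing to the limit in (5.3) gives $\sum_re^{y\beta_r^Tx}K_r=0$ on $\Omega\times W$, where
$$K_r=\dot H_r\otimes F_r+H_r\otimes\dot F_r+(v_r^Tx)H_r\otimes yF_r.$$
By Lemma 5.1, each $K_r$ vanishes on $\Omega\times W'$, where $W'$ is $W$ with at most $9\binom R2$ points removed. The measure $F_r$ has at least two support points in $W'$, so $F_r$ and $yF_r$ are independent there.

Take a bounded function $b$ on $W'$ with $F_r(b)=0$ and $\int yb\,dF_r=1$. Then $\{v_r^Tx+\dot F_r(b)\}H_r=0$ on $\Omega$, and absolute continuity gives $v_r=0$. Taking instead $F_r(b)=1$ shows that $\dot H_r$ is a multiple of $H_r$. The multiple is zero because $\dot H_r(\chi_0)=0$.

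What remains is $\sum_re^{y\beta_r^Tx}H_r\otimes\dot F_r=0$ on $\Omega\times W$. Since $T(y)$ has full column rank, every $\dot F_r$ is zero. This contradicts (5.4). □

*Proof of Theorem 4.3.* Let $q=\min(2Rs,d)$. By Sauer's lemma for half-spaces, the sets defining $D$ pick out at most $\binom dq\{ej/(q+1)\}^{2R(q+1)}(j+1)$ subsets of any $j>q$ points. Their VC dimension is therefore at most $Cs\log(ed/s)$. For a class of VC dimension $v$, the uniform deviation of the empirical law is at most $C\sqrt{(v+t)/n}$ with probability at least $1-e^{-t}$ (Devroye and Lugosi, 2001, Chapters 2–4). Thus $D(\mathbb P_n,P)$ obeys the claimed bound. By (3.4), $D(P,\widehat Q)\le2D(\mathbb P_n,P)+1/n$, and Lemma 5.2 completes the proof. □

## 6 Extensions to Missing Data and Selection Bias

Under selection of rank $R$ the coefficient vectors coincide, so Assumption 4.1 fails. Call a law of $(X,Y,U)$ with a common coefficient *regular* if:

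- $Y$ takes more than $R^2$ values;
- $H_1,\dots,H_R$ are linearly independent;
- $F_1,\dots,F_R,yF_1,\dots,yF_R$ are linearly independent.

**Assumption 6.1.** There are $s$-sparse unit vectors $u_2,\dots,u_R$ such that, with $\widetilde X=(\beta^{*T}X,u_2^TX,\dots,u_R^TX)$, the law of $(\widetilde X,Y,U)$ belongs to a fixed weakly compact set of regular laws.

The estimator does not use these directions.

**Proposition 6.1.** Let $P\in\mathcal M(\beta^*,\dots,\beta^*)$, with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le M$, satisfy Assumptions 4.2 and 6.1. Then the estimator (3.4), restricted to equal columns, obeys the bound of Theorem 4.3. The constant depends on $R$, $M$ and the compact set in Assumption 6.1.

*Proof.* It suffices to prove the analogue of Lemma 5.2. Suppose that $D_n=o(\|\beta_n'-\beta_n\|_2)$. Repeat Step 1, projecting on the span of $\beta_n,\beta_n'$ and the $u_r$. The limit $P$ is regular, so Theorem 4.1(b) shows that $\beta_n$ and $\beta_n'$ have the same limit $\beta$. Let $v$ be the limit of $(\beta_n'-\beta_n)/\|\beta_n'-\beta_n\|_2$.

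The span of the $H_r$ is not invariant under multiplication by $v^Tx$. Otherwise the Cayley–Hamilton theorem would give a nonzero polynomial in $v^Tx$ that annihilates an absolutely continuous nonzero measure. Hence some $(v^Tx)H_{r_0}$ lies outside that span. By regularity, we can choose smooth compactly supported functions $a_0,\dots,a_R$ and $b_0,\dots,b_R$ with
$$H_r(a_i)=F_r(b_i)=1\{i=r\},\qquad\int a_0\,v^Tx\,dH_{r_0}=1,\qquad\int yb_0\,dF_r=1\{r=r_0\}.$$
Define
$$\mathcal D(Q,\beta')=\det\Big(\int a_i(x)b_j(y)e^{-y\beta'^Tx}\,dQ\Big)_{0\le i,j\le R}.$$
This vanishes for $Q\in\mathcal M(\beta',\dots,\beta')$, because the matrix then has rank at most $R$. At $(P,\beta)$ the matrix is $\operatorname{diag}(0,1,\dots,1)$, and the derivative of $\mathcal D(P,\cdot)$ in direction $v$ equals $-1$.

Now $\mathcal D(P_n,\cdot)\to\mathcal D(P,\cdot)$ locally in $C^1$, and $\mathcal D(P_n,\beta_n)=0$. Therefore $|\mathcal D(P_n,\beta_n')|/\|\beta_n'-\beta_n\|_2\to1$. But $\mathcal D(Q_n,\beta_n')=0$ and (5.2) give $|\mathcal D(P_n,\beta_n')|\le CD_n$, a contradiction. □

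Without regularity, the parametric rate can fail even though $\beta$ is identified. The exponent below also arises for parametric finite mixtures (Heinrich and Kahn, 2018).

**Proposition 6.2.** Let $d=1$. Consider the laws in $\bigcup_{|\beta|\le1}\mathcal M(\beta,\dots,\beta)$ that are supported on $[-1,1]^2$ and have density between $1/8$ and $1/2$ there. The minimax absolute error for $\beta$ over this class is at least $c_Rn^{-1/(4R-2)}$, with $c_R>0$.

*Proof.* The diagonal Padé approximation gives a polynomial $q$ of degree $R-1$ with $q(0)=1$ and $e^zq(z)-q(-z)=O(z^{2R-1})$. For small $t>0$, write $q(\pm txy)=1+u_\pm(x)^Tw(y)$, where $u_\pm,w\in\mathbb R^{R-1}$ are uniformly $O(\sqrt t)$. Take vertices $z_r$ of a regular simplex with $\sum_rz_r=0$ and $\sum_rz_rz_r^T=RI$. Then
$$q(\pm txy)=R^{-1}\sum_r\{1+z_r^Tu_\pm(x)\}\{1+z_r^Tw(y)\},$$
and all the factors are positive. The densities proportional to $e^{txy}q(txy)$ and $q(-txy)$ therefore lie in the class, with coefficients $t$ and $0$. Their chi-squared divergence is $O(t^{4R-2})$. Le Cam's two point bound, with $t$ a small multiple of $n^{-1/(4R-2)}$, gives the result. □

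# Appendix

## A Proofs of Remaining Results in Section 4

### A.1 Proof of Theorem 4.2

For the upper bound, let $k=\lceil eR^2\rceil$ and choose a measurable unit solution $c(\mathbf x,\mathbf y)$ of (3.1). Let $\phi$ be the indicator that $y_1<\dots<y_k$ and that the first coordinates of $x_1,\dots,x_k$ are strictly increasing. On these configurations, $\psi_\phi(\mathbf x,\mathbf y\circ\pi)=c_\pi(\mathbf x,\mathbf y)$. The symmetrization of $\psi_\phi$ is thus bounded and nontrivial, and it has mean zero by (3.3).

For the lower bound, put $a=\lceil R/2\rceil$ and $b=\lfloor R/2\rfloor$, so that $(a+1)(b+1)=\lfloor(R+2)^2/4\rfloor$. Let $\psi$ be a bounded symmetric kernel of order $k<(a+1)(b+1)$ with mean zero on $\mathcal M(B)$. Fix $\sigma,\tau$ and nonnegative compactly supported continuous functions $h_i,f_j$. For $s_i,t_j\ge0$, the function
$$p(x,y)=\sum_{i,j}s_it_j1\{\sigma(i)=\tau(j)\}h_i(x)f_j(y)e^{y\beta_{\sigma(i)}^Tx}$$
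is a nonnegative multiple of a density in $\mathcal M(B)$. So $\int\psi\,p^{\otimes k}$ is the zero polynomial in $(s,t)$. Its coefficient of $\prod_is_i\prod_jt_j$ is
$$k!\int\prod_ih_i(x_i)\prod_jf_j(y_j)\sum_\pi\psi(\mathbf x,\mathbf y\circ\pi)G_{\sigma\tau}(\pi)\,d\mathbf x\,d\mathbf y.$$
Hence $c_\pi=\psi(\mathbf x,\mathbf y\circ\pi)$ solves (3.1) almost everywhere. To conclude that $\psi=0$ almost everywhere, it suffices by analyticity to find one configuration at which the matrix $(G_{\sigma\tau}(\pi))$ has rank $k!$.

We use an argument of Erdős–Szekeres type. Given $\pi_0\in S_k$, remove decreasing subsequences of length $a+1$ for as long as possible. At most $b$ are removed. In what remains, classify each entry by the length of the longest decreasing subsequence ending there. This gives at most $a$ classes, each of them increasing. So $\pi_0$ splits into at most $a$ increasing and at most $b$ decreasing subsequences.

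Choose $u$ such that the numbers $\beta_r^Tu$ are distinct, and choose $\theta$ with $a$ of them above it and $b$ below it. Take $x_i=tiu$ and $y_j=j$, and multiply column $\pi$ of the matrix by $\exp\{-t\theta\sum_ii\pi(i)\}$. Let $\sigma$ assign distinct sources above $\theta$ to the increasing subsequences and distinct sources below $\theta$ to the decreasing ones. Put $\tau=\sigma\circ\pi_0^{-1}$. The nonzero entries of row $(\sigma,\tau)$ are
$$\exp\Big\{t\sum_i(\beta_{\sigma(i)}^Tu-\theta)\,i\,\pi(i)\Big\},\qquad\tau\circ\pi=\sigma.$$
By the rearrangement inequality within each source, $\pi_0$ is the unique maximizer. As $t\to\infty$, the normalized row tends to the coordinate vector of $\pi_0$. Since $\pi_0$ was arbitrary, the rank is $k!$ for large $t$. □

### A.2 Proof of Theorem 4.4

Let $\Psi(B)=\mathbb Eg(\mathbf Z;B)$, $J(B)=\nabla\Psi(B)$ and $J=J(B^*)$. For $v=(v_1,\dots,v_R)$, apply (3.3) with coefficients $B^*+tv$ and the true nuisance measures. This gives
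$$\mathbb E\Big[g(\mathbf Z;B^*+tv)\exp\Big(t\sum_iY_iv_{U_i}^TX_i\Big)\Big]=0.$$
We may differentiate at $t=0$, because $g$ has compact support in $\mathbf y$ and $X$ is sub-Gaussian. Hence
$$\Psi(B^*)=0,\qquad Jv=-\mathbb E\Big[g(\mathbf Z;B^*)\sum_iY_iv_{U_i}^TX_i\Big].\tag{A.1}$$
Write $(Jv)_{al}\in\mathbb R^d$ for the block indexed by $(a,l)$. The next lemma is proved in Appendix B.

**Lemma A.1.** Under Assumptions 4.1–4.4 there are constants $A_0$ and $c_0>0$ with the following property. If $A\ge A_0$ and $\|v\|_2=1$, then $|v_r^T(Jv)_{al}|\ge c_0$ for some $a\le A_0$, $l\in[k]$ and $r\in[R]$.

The derivatives of $\psi_a$ are bounded by $2^{-a}$. So for unit vectors $w,v$, uniformly in $B$ and $A$, the variable $w^Tg$ has bounded sub-Gaussian norm and $w^T(\nabla g)v$ has bounded sub-exponential norm. By the mean value theorem and Hölder's inequality,
$$\|J(B)-J(B')\|_{\mathrm{op}}+\|w^T\{g(\mathbf Z;B)-g(\mathbf Z;B')\}\|_{L^2}\le C\|B-B'\|_2.\tag{A.2}$$
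Put $\ell_n=\log(d\vee n)$, $\epsilon_n=\sqrt{s\ell_n/n}$ and $\Delta=\widehat B-B^*$. Theorem 4.3 gives $\|\Delta\|_2=O_P(\epsilon_n)$, and sparsity gives $\|\Delta\|_1=O_P(\sqrt s\,\epsilon_n)$. The growth condition implies that $\lambda\to0$ and $\epsilon_n=o(\lambda)$.

**Step 1: Bound $\widehat w$.** Let $\mathcal W=\{w:\|w\|_2\le1/c_0,\ \|w\|_1\le1/(c_0\lambda)\}$. By the minimax theorem,
$$\min_{w\in\mathcal W}\|J^Tw-\mathbf e\|_\infty=\max_{\|v\|_1\le1}\ \min_{w\in\mathcal W}(\mathbf e^Tv-w^TJv)\le\lambda.$$
To verify the inequality, take $w=0$ when $\|v\|_2\le\lambda$. Otherwise apply Lemma A.1 to $v/\|v\|_2$, and let $w$ equal $\pm v_r/(c_0\|v\|_2)$ in block $(a,l)$ and zero elsewhere. Then $w\in\mathcal W$, and for the right sign $w^TJv\ge\|v\|_2\ge\mathbf e^Tv$.

Let $w^\circ$ attain the minimum. Conditionally on the first part of the sample, Bernstein's inequality and a union bound show that $\Xi=\widehat J-J(\widehat B)$ satisfies
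$$\|\Xi^Tw^\circ\|_\infty+\|\Xi\mathbf e\|_\infty=O_P(\sqrt{\ell_n/n}),\qquad\|\Xi\Delta\|_\infty=O_P(\epsilon_n\sqrt{\ell_n/n}).\tag{A.3}$$
With (A.2), this gives $\|\widehat J^Tw^\circ-\mathbf e\|_\infty\le\lambda+O_P(\epsilon_n)$. So $w^\circ$ is feasible in (3.5) with probability tending to one. On that event, $\|\widehat w\|_2\le2/c_0$ and $\|\widehat w\|_1\le2/(c_0\lambda)$.

**Step 2: Bound the bias.** By (A.1) and (A.2), $\|\Psi(\widehat B)-J(\widehat B)\Delta\|_2\le C\|\Delta\|_2^2$. Given the first two parts of the sample, the mean of $\widetilde\alpha-\alpha^*$ is therefore
$$\mathbf e^T\Delta-\widehat w^T\Psi(\widehat B)=(\mathbf e-\widehat J^T\widehat w)^T\Delta+\widehat w^T\Xi\Delta+O_P(\epsilon_n^2).$$
Let $\zeta_n=s\ell_n/n^{1/3}$, which tends to zero. By (3.5) and (A.3), $\sqrt n$ times this mean is
$$O_P\big(\sqrt{ns}\,\lambda\epsilon_n+\sqrt{\ell_n}\,\epsilon_n/\lambda+\sqrt n\,\epsilon_n^2\big)=O_P(\zeta_n+\sqrt{\zeta_n})=o_P(1).$$

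**Step 3: Apply the central limit theorem.** Given the first two parts, the variables $\xi_b=\widehat w^Tg(\mathbf Z_b;\widehat B)$ are i.i.d. On the event of Step 1 their fourth moments are bounded, and their mean is $O_P(\epsilon_n)$. By (3.5), (A.2) and (A.3),
$$\widehat w^TJ\mathbf e=1+O_P(\lambda+n^{-1/6}+\epsilon_n).$$
Apply the Cauchy–Schwarz inequality in (A.1), using $\mathbb EY^4\le M$. With probability tending to one, the conditional $L^2$ norm of $\widehat w^Tg(\mathbf Z;B^*)$ is bounded below by a positive constant. By (A.2), so is the conditional variance of $\xi_b$. Lyapunov's theorem gives conditional asymptotic normality of their average, and Chebyshev's inequality shows that $\widehat\omega^2$ estimates their variance consistently. Together with Step 2, this proves the theorem. □

## B Proof of Lemma A.1

Suppose the lemma is false. Then there are models and unit vectors $v_n$ for which $v_{r,n}^T(J_nv_n)_{al}\to0$ for every fixed $a,l,r$. Project $X$ on the span of the columns of $B_n$ and $v_n$, which has dimension at most $2R$, and pass to a limit as in Step 1 of Lemma 5.2. The expectations in (A.1) converge, since their integrands are continuous and uniformly integrable.

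We obtain a model in a fixed dimension and a unit vector $v$ for which all the quantities $v_r^T(Jv)_{al}$ vanish. In this model the $H_r$ are nonzero and absolutely continuous, the $F_r$ have infinite support, and Assumption 4.4 holds.

Define polynomials and their coefficients by
$$\Lambda_{ij}^{\sigma\tau}=\sum_{\pi:\pi(i)=j}c_\pi G_{\sigma\tau}(\pi)=\sum_\mu a_{ij}^\mu E^\mu .$$
By (H1), each monomial $\mu$ determines its pair $(\sigma,\tau)$. Put
$$L_\mu(\mathbf x,\mathbf y)=\sum_{i,j}a_{ij}^\mu\,y_j\,v_{\sigma(i)}^Tx_i.$$
Apply to (A.1) the change of variables used in (3.3). For every $a$, and for each of the $Rk$ functions $w(\mathbf x)=v_r^Tx_l$, we get
$$\sum_\mu\int\phi_a(B^T\mathbf x,\mathbf y)\,E^\mu\,w\,L_\mu\,dH_\sigma\,dF_\tau=0.\tag{B.1}$$

Let $\bar x_i$ be the orthonormal coordinates of the projection of $x_i$ on the column space of $B$. Let $K_\mu$ be the image of $wL_\mu\,H_\sigma\otimes F_\tau$ under $(\mathbf x,\mathbf y)\mapsto(\bar{\mathbf x},\mathbf y)$. It is finite on compact sets, because $X$ has second moments and $\int e^{y\beta_r^Tx}dF_r$ is bounded below when $\bar x$ is bounded. It is a sum of $k$ product measures whose first factors are absolutely continuous. Since the $\phi_a$ separate signed measures, (B.1) says that $\sum_\mu E^\mu K_\mu=0$. Here
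$$E^\mu=\exp\Big\{\sum_{i,j}y_j\Big(\sum_r\mu_{rij}\beta_r\Big)^Tx_i\Big\}$$
is the exponential of a bilinear form in $(\bar{\mathbf x},\mathbf y)$. By (H2) and Assumption 4.4, distinct monomials give distinct forms.

Lemma 5.1 now shows that every $K_\mu$ vanishes for $\mathbf y$ outside a finite union $\mathcal Z$ of proper affine subspaces. We may use one such union for all the functions $w$. Thus, for $F_\tau$-almost every $\mathbf y\notin\mathcal Z$,
$$\int_{\|\bar{\mathbf x}\|_2\le T}w(\mathbf x)L_\mu(\mathbf x,\mathbf y)\,dH_\sigma=0$$
for all $w$ and all integers $T$. But $L_\mu(\cdot,\mathbf y)$ is itself a linear combination of the functions $w$. Its square therefore integrates to zero. By absolute continuity, this linear function of $\mathbf x$ is identically zero, that is,
$$\Big(\sum_ja_{ij}^\mu y_j\Big)v_{\sigma(i)}=0\quad\text{for every }i.$$

The support of $F_\tau$ is a product of infinite sets, so it is not contained in a finite union of hyperplanes. Fix $r$ with $v_r\ne0$. It follows that $a_{ij}^\mu=0$ whenever $\sigma(i)=r$. In other words,
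$$\Lambda_{ij}^{\sigma\tau}=0\ \text{ as a polynomial, whenever }\sigma(i)=r.\tag{B.2}$$

Finally, choose $\pi_0$ with $c_{\pi_0}\ne0$, and let $j=\pi_0(k)$. In (B.2), take $i=k$ and $\sigma(k)=\tau(j)=r$, leave the other labels arbitrary, and divide by $E_{rkj}$. The result says that $(c_\pi:\pi(k)=j)$ solves (3.1) for the rows $[k-1]$ and the columns $[k]\setminus\{j\}$. Assign real values to the indeterminates in row $k$ and column $j$, chosen so that $c_{\pi_0}$ remains a nonzero polynomial. This produces a separator of order $k-1$, which contradicts the minimality of $k$. □

## References

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. *AISTATS*.

Berkson, J. (1946). Limitations of the application of fourfold table analysis to hospital data. *Biometrics Bull.* 2.

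Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Donoho, D. and Liu, R. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Guo, A., Zhao, J. and Nabi, R. (2023). Sufficient identification conditions and semiparametric estimation under missing not at random mechanisms. *UAI*.

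Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *J. Amer. Statist. Assoc.* 107.

Hunter, D. and Young, D. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* 24.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Jiang, W. and Tanner, M. (1999). On the identifiability of mixtures-of-experts. *Neural Networks* 12.

Kalbfleisch, J. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

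Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Neykov, M., Ning, Y., Liu, J. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.* 33.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high dimensional semiparametric regression. *Ann. Statist.* 45. We refer to the arXiv version, first posted in December 2014.

Oh, S., Lachos, V. and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

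Sei, T. and Yano, K. (2024). Minimum information dependence modeling. *Bernoulli* 30.

Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.

Umehara, M. (1988). Diastases and real analytic functions on complex manifolds. *J. Math. Soc. Japan* 40.

Wang, S., Yao, W. and Huang, M. (2014). A note on the identifiability of nonparametric and semiparametric mixtures of GLMs. *Statist. Probab. Lett.* 93.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, L., Ma, R., Cai, T. and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
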